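# Solving Affine Variational Inequalities Without Spurious Gauss–Newton Points Is PLS-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the complexity of computing Gauss–Newton points of the normal map of an affine variational inequality over a polyhedron. Fix $\gamma>0$. Consider rational problems in $\mathbb R^n$ whose matrix has norm at most one and whose residual can be decreased at rate at least $n^{-\gamma}$ from every point that is not a solution. We prove that halving the residual of such a problem is PLS-complete. Thus a global Polyak–Łojasiewicz inequality with an inverse polynomial constant does not lead to a polynomial algorithm, unless every problem in PLS has one. The hard polyhedra are unbounded and are described with exponentially large coefficients. Conversely, an active set method solves any problem with a uniform rate of descent in time polynomial in the input length, the inverse rate and a Hoffman constant of the constraints.

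## 1 Introduction

Let $\Omega=\{z\in\mathbb R^n: Gz\le b\}$ be a nonempty polyhedron with $m$ constraints, and let $f(z)=Az+q$. The affine variational inequality asks for $z\in\Omega$ such that

$$\langle f(z),z'-z\rangle\ge0,\qquad\forall z'\in\Omega. \tag{AVI}$$

Its solutions are the projections onto $\Omega$ of the zeros of Robinson's normal map [18],

$$f_\Omega(x)=f(\pi_\Omega(x))+x-\pi_\Omega(x).$$

Ferris and Ralph [7] proposed to find such zeros by descent on the residual

$$\rho(x)=\|f_\Omega(x)\|,$$

whose stationary points they called *Gauss–Newton points*. For the nonnegative orthant they showed that stationarity can be tested on two cells, even where exponentially many cells meet. They gave a projected gradient method that accumulates only at Gauss–Newton points, and regularity conditions under which these points are solutions. They also indicated that much of the theory has analogues for general polyhedra.

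This approach rests on the expectation that a problem whose residual can always be decreased can be solved efficiently. We examine that expectation in a very favorable case. Call (AVI) *$\sigma$-steep* if, at every $x$ with $\rho(x)>0$, some unit direction decreases $\rho$ at rate at least $\sigma$. Every Gauss–Newton point is then a solution, $\rho^2/2$ satisfies the Polyak–Łojasiewicz inequality [17] in directional form, and $\rho$ gives a global error bound. If $\Omega=\mathbb R^n$ and $\|A\|\le1$, the gradient method halves the residual in $O(\sigma^{-2})$ steps. If $f$ is monotone, error bounds are known to give linear convergence over convex sets [23].

Our main result, Theorem 2.4, is that for every fixed $\gamma>0$, *halving the residual of an $n^{-\gamma}$-steep problem with $\|A\|\le1$ is PLS-complete*. Here PLS is the class of polynomial local search problems [9], whose complete members include finding a locally maximal weighted cut [19]. Approximate Gauss–Newton points are therefore as hard to find as any local optimum in this class, although exact ones can be recognized in polynomial time. The result applies to all algorithms, whether or not they use descent.

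The proof rests on three ideas.

(i) A local search problem can be encoded in a piecewise linear function whose variables act at geometrically decreasing amplitudes, but whose slopes are all polynomially related. The search takes place at the small amplitudes, and its answer is copied to amplitude one.

(ii) This function has concave kinks, which must be produced by the normal cone of a convex polyhedron. The natural construction uses parabolas, and replacing a parabola by a polygon creates false local minimizers at its vertices. We couple three polygons so that, whenever a point is blocked from moving, its normal vector has a descent direction.

(iii) The resulting function is useful only on a ball. Two further branches make the problem steep everywhere. One leads distant points back to the ball, and the other takes the residual to zero once the answer is known.

Section 2 defines steepness, characterizes Gauss–Newton points and states the main theorem. Section 3 develops idea (i). Section 4 develops ideas (ii) and (iii) and proves hardness. Section 5 gives an active set method, which proves membership in PLS. It also solves $\sigma$-steep problems in time polynomial in the input length, $1/\sigma$ and a Hoffman constant of $G$ (Theorem 5.1). We close with examples and with the limits of the result.

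Pivotal methods for (AVI) are studied in [3]. Methods that accumulate at B-stationary points under complementarity or other nonconvex constraints include [8, 10, 16]. Solvability of linear complementarity problems is NP-complete [4], and computing KKT points of quadratic programs is CLS-complete at exponentially small tolerance [6]. Testing directional stationarity of general piecewise affine functions is co-NP-hard [22]. These hardness results do not impose steepness.

The closest statement we know is due to Kornowski, Padmanabhan and Shamir [11], building on [12]. They prove an exponential lower bound for Lipschitz functions whose approximately stationary points are all global minimizers. Their bound is unconditional and has constant parameters, but it concerns general functions accessed through a local oracle. Ours concerns explicitly given normal maps, and neither result implies the other.

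We borrow two techniques. Circuit simulation with geometrically scaled weights appears in [6, 19, 21], and [21] uses it to prove hardness of approximate equilibria. Short linear descriptions of fine polygons go back to [2], and we use the sawtooth approximation of the square from [1, 25].

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $t_+=\max\{t,0\}$, and $N_\Omega(z)$ for the normal cone. The map $x\mapsto(\pi_\Omega(x),x-\pi_\Omega(x))$ is a piecewise affine bijection onto the *graph* $\{(z,v):v\in N_\Omega(z)\}$. Its inverse is $(z,v)\mapsto z+v$, and both of its components are nonexpansive. The rows $g_i$ of $G$ are scaled so that $\|g_i\|\le1$, and $\mathcal A(z)$ is the set of constraints active at $z$. In statements about complexity, all data are rational and encoded in binary.

## 2 Gauss–Newton Points and Steepness

For a locally Lipschitz, directionally differentiable function $\phi$, the *slope* at $x$ is

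$$\operatorname{sl}\phi(x)=\max\{-\phi'(x;d):\|d\|\le1\}.$$

**Definition 2.1** *A point $x$ is an $\epsilon$-Gauss–Newton point if $\operatorname{sl}\rho(x)\le\epsilon$, and a Gauss–Newton point if $\operatorname{sl}\rho(x)=0$. For $\sigma>0$, (AVI) is $\sigma$-steep if $\operatorname{sl}\rho(x)\ge\sigma$ for every $x\in\mathbb R^n$ with $\rho(x)>0$.*

The following error bound is standard.

**Lemma 2.2** *If (AVI) is $\sigma$-steep, then $f_\Omega$ has a zero within distance $\rho(x)/\sigma$ of every point $x$.*

**Proof** For $0<\sigma'<\sigma$, a minimizer of $\rho(\cdot)+\sigma'\|\cdot-x\|$ lies within $\rho(x)/\sigma'$ of $x$. The slope of $\rho$ there is at most $\sigma'$, so the minimizer is a zero. Let $\sigma'\uparrow\sigma$. □

### 2.1 Testing stationarity

For an index set $\mathcal J$, consider the convex quadratic program

$$\min_{z,\lambda}\left\{\|Az+q+G^T\lambda\|^2:\ z\in\Omega,\ \lambda\ge0,\ \operatorname{supp}\lambda\subseteq\mathcal J\subseteq\mathcal A(z)\right\}. \tag{1}$$

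Define the Hoffman constant

$$H=\max\{\|\lambda\|_1:\ \|G^T\lambda\|\le1,\ \text{the rows } g_i,\ i\in\operatorname{supp}\lambda, \text{ are linearly independent}\}.$$

The first part of the next result is the polyhedral form of the two-cell test in [7, Proposition 2.3]. The second is a quantitative counterpart of the test on rays given there.

**Proposition 2.3** *Let $x=z+v$ with $v\in N_\Omega(z)$, and let $r=f_\Omega(x)$.*

1. *The point $x$ is a Gauss–Newton point if and only if $z$ minimizes $\|f(\cdot)+v\|$ over the face of $\Omega$ exposed by $v$, and $v$ minimizes $\|f(z)+\cdot\|$ over $N_\Omega(z)$.*
2. *If $v=G^T\lambda$ and $(z,\lambda)$ solves (1) for $\mathcal J=\operatorname{supp}\lambda$, then*
$$\rho(x)\operatorname{sl}\rho(x)\le H\max\big(\{0\}\cup\{-\langle g_i,r\rangle:i\in\mathcal A(z)\}\big).$$

**Proof** We may assume $r\ne0$. Given $d$, the graph point of $x+\alpha d$ has the form $(z+\alpha d_1,v+\alpha d_2)$ for small $\alpha>0$, with $\|d_2\|\le\|d\|$. Hence

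$$\rho(x)\rho'(x;d)=\langle r,Ad_1\rangle+\langle r,d_2\rangle. \tag{2}$$

The cone $N_\Omega(z+\alpha d_1)$ is the same for all small $\alpha>0$ and lies in $N_\Omega(z)$. It contains $v+\alpha d_2$, and therefore $v$. So $z+\alpha d_1$ lies in the face exposed by $v$, and $v+\alpha d_2\in N_\Omega(z)$. Under the two conditions in statement 1, both terms in (2) are therefore nonnegative. Conversely, if either condition fails, convexity gives a descent direction along the graph.

In statement 2, the face exposed by $v$ is the one on which $\mathcal J$ is active. Optimality gives $\langle r,Ad_1\rangle\ge0$, and $\langle r,g_i\rangle=0$ for $i\in\mathcal J$. The vector $d_2$ lies in the cone generated by $g_i$, $i\in\mathcal A(z)$, and $-g_i$, $i\in\mathcal J$. By Carathéodory's theorem it is a nonnegative combination of linearly independent generators. The coefficients sum to at most $H\|d\|$, and the bound follows from (2). □

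### 2.2 The main theorem

**Theorem 2.4** *Fix $\gamma>0$. The following problem is PLS-complete: given $A,q,G,b$ and $x^0$ such that $\|A\|\le1$ and (AVI) is $n^{-\gamma}$-steep, find $x$ with $\rho(x)\le\rho(x^0)/2$.*

Steepness is a promise on the input. The reduction in Section 4 produces only instances that satisfy it. For membership, Theorem 5.1 places the computation of a Gauss–Newton point in PLS for all instances, and under the promise this point has residual zero. There is also a version without a promise of steepness.

**Corollary 2.5** *Fix $\gamma>0$. Given an instance of (AVI) with $\|A\|\le1$ and a point $x^0$, it is PLS-complete to find an $n^{-\gamma}$-Gauss–Newton point, or even a point within distance $\rho(x^0)/4$ of one.*

**Proof** Membership follows from Theorem 5.1. For hardness, apply Theorem 2.4 with $\gamma/2$. Every $n^{-\gamma}$-Gauss–Newton point is then a zero of $\rho$, and $\rho$ is Lipschitz with constant 2. □

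## 3 Local Search with Large Slopes

Order $\{0,1\}^k$ lexicographically. An instance of ITER is a Boolean circuit $\operatorname{succ}:\{0,1\}^k\to\{0,1\}^k$ with $\operatorname{succ}(0)>0$. A solution is a string $X$ such that either $\operatorname{succ}(X)<X$, or $\operatorname{succ}(X)>X$ and $\operatorname{succ}(\operatorname{succ}(X))=\operatorname{succ}(X)$. This problem is PLS-complete [15]; see also [5].

Call $X$ *live* if $\operatorname{succ}(X)>X$, and *terminal* if $X$ is live and $\operatorname{succ}(X)$ is not. If $X$ is terminal, then $X$ or $\operatorname{succ}(X)$ solves ITER. It therefore suffices to find a terminal string.

### 3.1 Networks of latches

A *network* has positions $1,\dots,N$, partitioned into nonempty sets $\mathcal I_0,\dots,\mathcal I_J$ called *latches*. Let $N_j=|\mathcal I_j|$, and write $y^j$ for the $j$th block of $y\in\mathbb R^N$.

Latch $j$ has a nonempty list of *clauses*, which are nonzero vectors $c\in\{0,\pm1\}^{\mathcal I_j}$. A vector in $\{\pm1\}^{\mathcal I_j}$ *violates* $c$ if it agrees with $c$ on the support of $c$. Let $V_j$ be the set of such vectors that violate no clause. A *state* is a vector $\xi$ with $\xi^j\in V_j\cup\{0\}$ for all $j$. Latch $j$ is *on* if $\xi^j\ne0$, and *off* otherwise.

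Each position $i$ has a *source* position $i'$ and a polarity $o_i\in\{\pm1\}$. Its *input* is

$$\operatorname{in}_i(\xi)=\begin{cases}o_i&\text{if }\xi_{i'}=1,\\-o_i&\text{otherwise.}\end{cases}$$

A position is *forced* if its source lies in a latch of smaller index. A state is *stable* if

- $\operatorname{in}(\xi)^j\notin V_j$ for every latch $j$ that is off, and
- $\xi_i=\operatorname{in}_i(\xi)$ at every forced position of every latch that is on.

**Lemma 3.1** *From an instance of ITER one can construct in polynomial time a network such that every element of $V_0$ contains a terminal string in designated positions, and latch $0$ is on in every stable state.*

**Proof** Represent the bits $0,1$ by $-1,1$. Given a circuit testing a property of $X\in\{0,1\}^k$, the *transcript* of $X$ consists of $X$ and the values of all gates. The usual clauses for the gates and the output describe exactly the transcripts of strings with the property. In this way let $V_0$ consist of the transcripts of terminal strings. For $1\le j\le k$, let $V_j$ consist of the transcripts of live strings with $X_j=1$.

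A state determines three strings.

- For $1\le j\le k$, let $W_j=1$ if latch $j$ is on and $W_j=0$ otherwise.
- Let $Z$ be the string held by the last of the latches $1,\dots,k$ that is on, with $Z=0$ if all are off.
- Let $Y=Z$ if $Z\ne W$, and $Y=\operatorname{succ}(W)$ otherwise.

The remaining latches simulate gates. Each has two forced positions and $V_j=\{(1,1)\}$. In a stable state it is on exactly when both inputs equal $1$. Polarities supply negation. By appending polynomially many such latches we can therefore compute, in every stable state, any circuit of polynomial size in the contents of latches $1,\dots,k$.

Now assign the sources of latches $0,\dots,k$. For $1\le l<j\le k$, the position of $X_l$ in latch $j$ has polarity $1$, and its source is the position of $X_l$ in latch $l$. It is forced, and its input is $W_l$. All other positions of latch $j$ receive, from gate latches, the corresponding entries of the transcript of $Y$. Latch $0$ receives the transcript of $W$ from gate latches.

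Consider a stable state. The string $Z$ is live. By forcing, it agrees with $W$ up to the last $1$ of $W$, so $Z\ge W$. Hence $Y>W$ in both cases of the definition of $Y$. Let $j$ be the first index at which they differ, so that $Y_j=1$ and latch $j$ is off. The input of latch $j$ is the transcript of $Y$, and stability shows that $Y$ is not live.

It follows that $Z=W$ and $Y=\operatorname{succ}(W)$, so $W$ is terminal. The input of latch $0$ thus lies in $V_0$, and latch $0$ is on. □

### 3.2 A piecewise linear function

Fix this network. Put $K=1000N$, $\alpha_j=K^{-j}$ and $\eta=\alpha_{J+1}$. With $c$ ranging over the clauses of latch $j$, define

$$\Gamma_j(y^j)=\max\left\{\|y^j\|_\infty,\ \max_c\frac{\langle c,y^j\rangle}{\|c\|_1-1/2}\right\},\qquad \Phi_j=(N_j-\tfrac14)\Gamma_j+(\Gamma_j-\alpha_j)_+.$$

The function $\Phi_j$ is a maximum of polynomially many affine functions. It has Lipschitz constant at most $4N_j$ in the maximum norm.

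For $i\in\mathcal I_j$ with source $i'\in\mathcal I_{j'}$, let $\kappa_i=\alpha_j$ if $i$ is forced and $\kappa_i=\eta$ otherwise. Set

$$s_i(y)=y_i+2\kappa_io_i\,(2y_{i'}/\alpha_{j'}-1).$$

In the norm induced by the maximum norm,

$$s(y)=y+By+s(0),\qquad\|B\|_\infty\le4/K,\qquad\|s(0)\|_\infty\le2/K. \tag{3}$$

Finally, for $\beta\in\{\pm1\}^N$, let

$$\Psi_\beta(y)=\sum_j\Phi_j(y^j)-\langle\beta,s(y)\rangle,\qquad\Psi(y)=\min_\beta\Psi_\beta(y)=\sum_j\Phi_j(y^j)-\|s(y)\|_1.$$

**Lemma 3.2**

1. *$\Psi\ge-1$ everywhere, and $\Psi(0)\le0$.*
2. *If $y^0\notin V_0$ and $\beta_is_i(y)\ge-\eta$ for all $i$, then $\Psi_\beta'(y;d)\le-1/8$ for some $d$ with $\|d\|_\infty\le1$.*

**Proof** Fix $\beta$. Define a state by $\xi^j=\beta^j$ if $\beta^j\in V_j$ and $\xi^j=0$ otherwise. Let $\hat y^j=\alpha_j\xi^j$ and $L_j=\Phi_j-\langle\beta^j,\cdot\rangle$. We claim that

$$L_j(y^j)\ge L_j(\hat y^j)+\tfrac14\|y^j-\hat y^j\|_\infty,\qquad L_j(\hat y^j)\ge-\alpha_j/4. \tag{4}$$

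Write $\Gamma=\Gamma_j(y^j)$. Suppose $\beta^j$ violates a clause $c$. Splitting the inner product along the support of $c$ gives $\langle\beta^j,y^j\rangle\le(N_j-\frac12)\Gamma$. Thus $L_j(y^j)\ge\Gamma/4$, while $L_j(0)=0$.

Suppose instead that $\beta^j\in V_j$. Then $\Gamma_j(\beta^j)=1$, so $L_j(\hat y^j)=-\alpha_j/4$. Also

$$L_j(y^j)=\|\Gamma\beta^j-y^j\|_1-\tfrac14\Gamma+(\Gamma-\alpha_j)_+\ \ge\ -\tfrac14\alpha_j+\|\Gamma\beta^j-y^j\|_\infty+\tfrac14|\Gamma-\alpha_j|.$$

This proves (4) in both cases.

Let $t=\|y-\hat y\|_\infty$. By (3) and (4),

$$\Psi_\beta(y)\ge-\tfrac14\sum_j\alpha_j+\tfrac14t-N(4t+6)/K\ge-1.$$

Since $\Phi_j(0)=0$, statement 1 follows.

For statement 2, suppose first that $y^j\ne\hat y^j$ for some $j$. Let $d$ point from $y^j$ to $\hat y^j$ in block $j$ and vanish elsewhere, with $\|d\|_\infty=1$. Convexity, (3) and (4) give $\Psi'_\beta(y;d)\le-\frac14+4N/K\le-\frac18$.

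It remains to exclude $y=\hat y$. In that case $s_i(y)=y_i+2\kappa_io_i(2\xi_{i'}-1)$. The second term has sign $\operatorname{in}_i(\xi)$ and modulus at least $2\kappa_i$. If $i$ is forced or belongs to a latch that is off, then $s_i(y)$ has this same sign and $|s_i(y)|>\eta$. The hypothesis gives $\beta_i=\operatorname{in}_i(\xi)$ at all these positions, so $\xi$ is stable. By Lemma 3.1, $y^0=\xi^0\in V_0$, a contradiction. □

## 4 Construction of Hard Normal Maps

### 4.1 Polygons with short descriptions

**Lemma 4.1** *Given rationals $T\ge1$ and $\eta\in(0,1]$, one can construct in polynomial time a polytope $P\subset[-T,T]\times[0,1]^d$, a vector $\hat a\in\mathbb R^d$ and $\omega_0\in(0,\eta]$ with the following property. If $\|a-\hat a\|\le\omega_0$, the convex piecewise affine function*

$$S_a(p)=\min\{\langle a,h\rangle:(p,h)\in P\}$$

*has domain $[-T,T]$, and every $p^*\in\partial S_a(p)$ satisfies*

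$$p^*\le p+\eta\quad\text{if }p\le T-1,\qquad p^*\ge p-\eta\quad\text{if }p\ge1-T. \tag{5}$$

**Proof** Write $h_0=(p+T)/(2T)$. Define $P$ by $|p|\le T$ and

$$0\le h_l\le\min\{2h_{l-1},\,2-2h_{l-1}\},\qquad l=1,\dots,d.$$

Let $\chi(t)=t(1-t)$. Since $t+\chi(t)$ increases on $[0,1]$, we have $h_l+\chi(h_l)\le4\chi(h_{l-1})$, with equality when $h_l$ is at its upper bound. Multiplying by $4^{-l}$ and summing shows that the maximum of $\sum_l4^{-l}h_l$ is within $4^{-d-1}$ of $\chi(h_0)=(T^2-p^2)/(4T^2)$.

Take $\hat a_l=-2T^24^{-l}$, the least $d$ with $T^24^{-d}\le\eta^2/8$, and $\omega_0=\eta^2/(8d)$. Then

$$|S_a(p)-(p^2-T^2)/2|\le\eta^2/4.$$

The subgradient inequality at $p\pm\eta$ gives (5). □

The graph of $\partial S_a$ is a staircase close to the diagonal. On it, $2p-p^*$ has a local minimizer at the left end of every step, although this function has none on the diagonal. By contrast, $-p-p^*$ has no local minimizer, because one of $p$ and $p^*$ can always increase. We will therefore move along staircases in the increasing direction only, and obtain motion in both directions as a difference of two such moves.

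### 4.2 An affine function on the graph of a normal cone

Put $D=800N$.

**Proposition 4.2** *One can construct in polynomial time a polyhedron $Q$, a point $\bar x$, and a function $\ell(x)$ that is affine in $(\pi_Q(x),x-\pi_Q(x))$ with coefficient vector of norm at most $20N^2$, such that the following hold. Here $y=y(x)\in\mathbb R^N$ is a designated block of coordinates of $\pi_Q(x)$.*

1. *$\ell(\bar x)\le4$.*
2. *If $\|x-\bar x\|\le44D$, then $\ell(x)\ge1$.*
3. *If $\|x-\bar x\|\le44D$ and $y^0(x)\notin V_0$, then $\ell'(x;d)\le-1$ for some $d$ with $\|d\|_1\le D$.*

**Proof** Let $R=44D$ and $\epsilon=1/(200N)$. Apply Lemma 4.1 with $T=8R$ and with $\eta$ from Subsection 3.2.

*The polyhedron.* The *visible* variables are $y\in\mathbb R^N$, a scalar $e_j$ for each latch, and scalars $t_i,\tau_i$ for each position. The *hidden* variables are a scalar $u_i$ and vectors $h^{i0},h^{i1},h^{i2}$ for each position. Abbreviate

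$$p_{i0}=t_i+2u_i,\qquad p_{i1}=\tau_i+u_i-t_i,\qquad p_{i2}=\tau_i-u_i+t_i,$$

so that $2p_{i0}+p_{i1}-p_{i2}=6u_i$. Define $\tilde Q$ by

$$e_j\ge\Phi_j(y^j),\qquad u_i\ge s_i(y),\qquad(p_{il},h^{il})\in P\quad(l=0,1,2).$$

Let $Q$ be obtained from $\tilde Q$ by multiplying the hidden coordinates by $\omega\in(0,\omega_0/R]$. One further bound on $\omega$ is imposed at the end of the proof. Normal vectors to $Q$ are those of $\tilde Q$ with hidden components divided by $\omega$. We describe graph points in the coordinates of $\tilde Q$ and mark components of the normal vector by stars.

A normal vector to $\tilde Q$ is a sum of normal vectors to its constraints. Moreover, $(p^*,-a)\in N_P(p,h)$ if and only if $h$ attains $S_a(p)$ and $p^*\in\partial S_a(p)$. Write $S_{il}$ for $S_a$ with $a=-(h^{il})^*$. The normal vectors are then exactly those for which each $h^{il}$ attains $S_{il}(p_{il})$ and

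$$\begin{gathered}e_j^*=-\nu_j,\qquad y^*=\sum_j\nu_jg^j+\sum_i\lambda_i\nabla s_i,\\ t_i^*=p_{i0}^*-p_{i1}^*+p_{i2}^*,\qquad\tau_i^*=p_{i1}^*+p_{i2}^*,\qquad u_i^*=2p_{i0}^*+p_{i1}^*-p_{i2}^*-\lambda_i.\end{gathered} \tag{6}$$

Here $\nu_j\ge0$, $\lambda_i\ge0$, $\lambda_i(u_i-s_i(y))=0$ and $p_{il}^*\in\partial S_{il}(p_{il})$, while $g^j\in\partial\Phi_j(y^j)$ is extended by zeros.

To obtain $\bar x$, set all visible variables to zero and minimize $\sum_{i,l}\langle\hat a,h^{il}\rangle$ over the hidden ones. This linear program is bounded, and it is feasible with $u_i=s_i(0)_+$. Its multipliers give a normal vector with $\nu=0$, $u^*=0$ and $(h^{il})^*=-\hat a$. Let $\bar x$ correspond to this point of the graph of $N_Q$.

*The function.* By (3), the solution $\bar y$ of $(I+B)\bar y=(1,\dots,1)$ has $\|\bar y\|_\infty\le2$. Define

$$\ell=3+\sum_j(e_j-4Ne_j^*)-\tfrac13\langle\bar y,y^*\rangle+\sum_i\left[s_i(y)+t_i-\tfrac13t_i^*+\epsilon(2\tau_i-\tau_i^*)\right].$$

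Only visible components occur, so the bound on the coefficients holds for every $\omega$. Substitute (6), using $\langle\bar y,\nabla s_i\rangle=1$ and $t_i^*+\lambda_i=3p_{i0}^*-u_i^*$. This gives

$$\begin{aligned}\ell=3&+\sum_j\left[e_j+\nu_j\big(4N-\tfrac13\langle g^j,\bar y\rangle\big)\right]\\&+\sum_i\left[s_i-2u_i+(p_{i0}-p_{i0}^*)+\epsilon(p_{i1}-p_{i1}^*)+\epsilon(p_{i2}-p_{i2}^*)+\tfrac13u_i^*\right].\end{aligned} \tag{7}$$

Since $\|g^j\|_1\le4N$, the coefficient of $\nu_j$ is at least $1$.

*Values.* Let $\|x-\bar x\|\le R$ and fix multipliers as in (6). By nonexpansiveness, all visible variables are at most $R$ in modulus, so $|s_i|\le3R$. The hidden starred components are within $\omega R\le\omega_0$ of their values at $\bar x$. Thus $|u_i^*|\le\eta$, and (5) applies to every $S_{il}$.

If $u_i>3R$, then $\lambda_i=0$ and $p_{i0},p_{i1}>0>p_{i2}$. But then (5) and (6) give $\lambda_i\ge6u_i-5\eta>0$, a contradiction. Hence $|u_i|\le3R$ and $|p_{il}|\le7R$. Both bounds in (5) now apply, and

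$$|p_{il}^*-p_{il}|\le\eta,\qquad|\lambda_i-6u_i|\le5\eta.$$

Put $\beta_i=1$ if $\lambda_i>0$, and $\beta_i=-1$ otherwise. In the first case $s_i=u_i\ge-\eta$. In the second, $s_i\le u_i$ and $|u_i|\le\eta$. In both cases

$$\beta_is_i\ge-\eta,\qquad|u_i-(s_i)_+|\le\eta. \tag{8}$$

Each summand in the second line of (7) is therefore within $4\eta$ of $-|s_i|$. By Lemma 3.2,

$$\ell(x)\ge3+\Psi(y)-4N\eta\ge1,\qquad \ell(\bar x)\le3+\Psi(0)+4N\eta\le4.$$

This proves statements 1 and 2.

*Descent.* Suppose also that $y^0\notin V_0$. In each of four cases we give a linear motion that stays on the graph for a short time. The velocity of $x$ is the sum of the velocities of the point and the normal vector, and the rate of change of $\ell$ is read from (7).

*Case 1: some $\nu_j>0$.* Decrease $\nu_j$ at unit rate. Then $\ell$ decreases at rate at least $1$, and $\|\dot x\|_1\le4N+1$.

*Case 2: for some $i$, $u_i=s_i$ and $p_{i1}^*$ is below the right derivative of $S_{i1}$ at $p_{i1}$.* Increase $p_{i1}^*$ and $\lambda_i$ at unit rate. No hidden component changes, $\ell$ decreases at rate $\epsilon$, and $\|\dot x\|_1\le4$.

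*Case 3: for some $i$, $\lambda_i>0$ and $p_{i2}^*$ is below the right derivative of $S_{i2}$ at $p_{i2}$.* Increase $p_{i2}^*$ and decrease $\lambda_i$ at unit rate. The conclusions of Case 2 hold again.

*Case 4: none of the above.* Keep the normal vector fixed and move the point. By (8), Lemma 3.2 supplies $\dot y$ with $\|\dot y\|_\infty\le1$ and $\Psi_\beta'(y;\dot y)\le-1/8$. The resulting velocities of the $s_i$ satisfy $|\dot s_i|\le2$. Let $\dot e_j=\Phi_j'(y^j;\dot y^j)$. The epigraph constraints remain satisfied, and their multipliers are zero.

Call $i$ *engaged* if $\lambda_i>0$, or if $u_i=s_i$ and $\dot s_i>0$. If $i$ is not engaged, keep $u_i,t_i,\tau_i$ and the $h^{il}$ fixed. If it is engaged, set

$$\dot u_i=\dot s_i,\qquad\dot t_i=-2\dot s_i,\qquad\dot\tau_i=3|\dot s_i|,$$

so that

$$\dot p_{i0}=0,\qquad\dot p_{i1}=6(\dot s_i)_+,\qquad\dot p_{i2}=6(-\dot s_i)_+.$$

In either event $u_i\ge s_i$ and $\lambda_i(u_i-s_i)=0$ are preserved.

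If $\dot p_{il}=0$, keep $h^{il}$ fixed. If $\dot p_{il}>0$, then $p_{il}^*$ is the right derivative of $S_{il}$, because Cases 2 and 3 do not apply. The face of $P$ exposed by $(p_{il}^*,(h^{il})^*)$ then contains $(p_{il},h^{il})$ and a point with larger first coordinate. Its tangent cone at $(p_{il},h^{il})$ therefore contains a vector $(1,h')$.

This cone is defined by some of the homogenized constraints of $P$, taken as equations or inequalities. A solvable rational linear system has a solution of polynomial size [20, Theorem 10.1]. So we may choose $\|h'\|_1\le C$, where $C$ depends only on $P$ and is computable in polynomial time. Set $\dot h^{il}=\dot p_{il}h'$. The motion now stays on the graph.

We require $\omega\le1/(2+12C)$. The hidden coordinates of $Q$ then contribute at most $N$ to $\|\dot x\|_1$, and the visible ones at most $15N$.

In (7), a position that is not engaged contributes $\dot s_i=-\beta_i\dot s_i$ to $\dot\ell$. An engaged position contributes $-\dot s_i+6\epsilon|\dot s_i|\le-\beta_i\dot s_i+12\epsilon$. Hence

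$$\dot\ell\le\Psi_\beta'(y;\dot y)+12N\epsilon\le-1/16.$$

In all four cases, rescaling the velocity gives statement 3. □

### 4.3 From formulas to residuals

A *formula over a polyhedron $Q$* is a binary tree whose internal nodes are $+$, $\max$ or $\min$, and whose leaves are affine functions of $(\pi_Q(x),x-\pi_Q(x))$. If $\phi$ is a formula with $M$ leaves and $e\in\mathbb R^M$, let $\phi_e$ be obtained by adding the constant $e_l$ to leaf $l$. This changes each subformula by at most $\|e\|_1$.

**Proposition 4.3** *Let $\phi$ be a formula over $Q$ with $M$ leaves, whose coefficient vectors have norm at most $L\ge1$. Let a point $\bar x$ and $\mu\in(0,\frac12]$ be given, and suppose that*

$$\phi_e(x)>0,\quad\|e\|_1\le\mu\phi_e(x)\quad\Longrightarrow\quad\operatorname{sl}\phi_e(x)\ge\mu. \tag{9}$$

*Then one can construct in polynomial time an instance of (AVI), with at least as many variables as $Q$, and a point $x^0$ such that:*

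1. *$\|A\|\le1$ and the instance is $\sigma$-steep, where $1/\sigma$ is a fixed polynomial in $M$, $L$ and $1/\mu$.*
2. *From any rational point with residual at most $\rho(x^0)/2$, one can compute in polynomial time an $x$ with $\phi(x)\le\frac34\phi(\bar x)_+$.*

**Proof** Add a root that computes $\max\{0,\phi\}$. Introduce a scalar $\zeta_g$ for each max or min node $g$. There are $M'\le M$ such nodes.

Assign values from the leaves upward. Sum nodes add as usual. If the children of $g$ have values $a_g$ and $a_g'$, give $g$ the value $a_g+(\zeta_g)_+$ at a max node, and $a_g+\zeta_g-(\zeta_g)_+$ at a min node. At the root we take $a_g=0$. Define the *defect*

$$\delta_g=\zeta_g-(a_g'-a_g).$$

The value of $g$ is then the maximum or minimum of $a_g$ and $a_g'+\delta_g$. Adding a constant to a subformula is the same as adding it to a fixed subset of its leaves. So the value of the root is

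$$\psi=\phi_e(x)_+,\qquad\text{where }e\text{ is linear in }\delta\text{ and }\|e\|_1\le M^2\|\delta\|.$$

Let $X=(x,\zeta)$ and $Q'=Q\times\mathbb R_+^{M'}$, and let $(z,v)$ be the point of the graph of $N_{Q'}$ corresponding to $X$. Both $\psi$ and $\delta$ are affine in $(z,v)$, with coefficient norms polynomial in $M$ and $L$. The equations $\zeta_g=\delta_g+a_g'-a_g$ show that $(x,\delta)\mapsto X$ is a piecewise affine bijection. Its Lipschitz constant is polynomial in $M$ and $L$, because $a_g$ and $a'_g$ are values of perturbed subformulas.

Put $\kappa=\mu/M^2$ and $F=(\delta,\kappa\psi)$. We bound the slope of $\|F\|$ in the coordinates $(x,\delta)$ at a point where $F\ne0$.

- If $\|\delta\|\ge\kappa\psi$, move $\delta$ toward zero at unit speed. The derivative of $\|F\|^2/2$ is at most $-\|\delta\|+\kappa^2M^2\psi\le-\|\delta\|/2$. Since $\|F\|\le\sqrt2\|\delta\|$, the slope is at least $1/3$.
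- If $\|\delta\|<\kappa\psi$, then (9) applies. Moving $x$ with $\delta$ fixed gives slope at least $\kappa\mu/2$.

So $\|F\|$ has at least inverse polynomial slope in $X$ wherever it is positive. Furthermore,

$$\phi(x)\le\psi+M^2\|\delta\|\le\tfrac32\|F\|/\kappa,\qquad\text{and}\qquad\|F\|=\kappa\phi(\bar x)_+\ \text{ at }(x,\delta)=(\bar x,0). \tag{10}$$

It remains to turn $F$ into a normal map. Multiply $F$ by an inverse polynomial constant to obtain $\tilde F=C_1z+C_2v+r$ with $\|C_1\|,\|C_2\|\le\frac12$. Define

$$\Omega=\{(z_1,z_2,z_3):z_1+C_2^Tz_2\in Q'\},\qquad f(z_1,z_2,z_3)=\big(z_3,\ C_1(z_1+C_2^Tz_2)+r,\ 0\big),$$

where $z_3$ has the dimension of $z_1$. The matrix of $f$ has norm at most $1$.

The normal vectors to $\Omega$ are $(v,C_2v,0)$, with $v\in N_{Q'}(z)$ and $z=z_1+C_2^Tz_2$. Put $w=z_3+v$. The argument $\hat x$ of the normal map is parametrized bijectively by $(X,z_2,w)$, with

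$$\hat x=(X-C_2^Tz_2,\ z_2+C_2v,\ w-v),\qquad f_\Omega(\hat x)=(w,\tilde F(X),0).$$

This parametrization is piecewise affine with Lipschitz constant at most $5$. If $\|w\|\ge\|\tilde F\|$, move $w$ toward zero. Otherwise move $X$ along a descent direction for $\|\tilde F\|$. Only a constant factor is lost in the slope, which proves statement 1.

Let $x^0$ correspond to $(x,\delta)=(\bar x,0)$, $z_2=0$ and $w=0$. One projection onto $\Omega$ recovers $X$ from $\hat x$, and it takes polynomial time [13]. Statement 2 now follows from (10). □

### 4.4 Proof of hardness in Theorem 2.4

Take $Q$, $\bar x$, $\ell$ and $y(x)$ from Proposition 4.2, and add a free variable $w\in\mathbb R^{N_0}$. With $c$ ranging over the clauses of latch $0$, define

$$\Delta(x,w)=\frac{\|x-\bar x\|_1}{4D}+\|w\|_\infty,\qquad U(\tilde y)=\max_c\ \min_{i:\,c_i\ne0}c_i\tilde y_i.$$

If $U(\tilde y)<0$, then $\operatorname{sign}\tilde y\in V_0$, with the convention $\operatorname{sign}0=1$. If $\tilde y$ is within $1/2$ of $V_0$ in the maximum norm, then $U(\tilde y)\le-1/2$.

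Put $\tilde y=y^0(x)+w$ and $\phi=20+\min\{\phi^1,\phi^2,\phi^3\}$, where

$$\phi^1=\Delta+10,\qquad\phi^2=2\Delta+\max\{\ell(x),0\},\qquad\phi^3=2\Delta+20+100\,U(\tilde y).$$

Write the norms as sums and maxima, and absorb the scalar factors into the leaves. Then $\phi$ is a formula of polynomial size over $Q\times\mathbb R^{N_0}$, with $L=200N^2$.

We have $\phi(\bar x,0)\le24$. Any point with $\phi\le18$ has $U(\tilde y)<0$, and so yields a terminal string by Lemma 3.1. It remains to verify (9).

Let $\Lambda=8LD$, so that $\ell\le4+\Lambda\Delta$ everywhere, and let $\mu=1/(1000\Lambda)$. Suppose that $E=\|e\|_1\le\mu\phi_e(x,w)$. Since $\phi_e\le30+\Delta+E$,

$$E\le2\mu(30+\Delta)\le(30+\Delta)/500. \tag{11}$$

Choose $l$ such that $\phi^l_e$ attains the perturbed minimum at $(x,w)$. Then $\phi^l\le\phi^{l'}+2E$ for every $l'$, and $\operatorname{sl}\phi_e\ge\operatorname{sl}\phi_e^l$ at this point.

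*Case $l=1$.* From $\phi^1\le\phi^2+2E$ and (11) we get $5\le(\Lambda+2)\Delta$, so $\Delta\ge1/\Lambda$. Then (11) gives $E\le2\mu(30\Lambda+1)\Delta\le\Delta/4$. The function $\phi_e^1$ is convex. Its value at $(\bar x,0)$ is lower by at least $\Delta-2E\ge\Delta/2$, and that point is at distance at most $4D\Delta$. The slope is at least $1/(8D)$.

*Case $l=2$.* From $\phi^2\le\phi^1+2E$ and (11) we get $\Delta\le11$ and $E<1/10$. Thus $\|x-\bar x\|\le44D$ and $\ell(x)\ge1$. Near $x$, the perturbation of $\max\{\ell,0\}$ is therefore $\ell$ plus a constant.

If $y^0(x)\notin V_0$, move $x$ along the direction in Proposition 4.2. The derivative of $\phi_e^2$ is at most $\frac12-1$, so the slope is at least $1/(2D)$.

If $y^0(x)\in V_0$, then $\|w\|_\infty>1/2$, since otherwise $\phi^3\le2\Delta-30<\phi^2-2E$. The function $\phi_e^2$ is convex in $w$, and setting $w=0$ lowers it by at least $2\|w\|_\infty-2E\ge\|w\|_\infty$. The slope is at least $1/\sqrt N$.

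*Case $l=3$.* From $\phi^3\le\phi^1+2E$ and (11),

$$100\,U(\tilde y)\le-10-\Delta+2E<-2E.$$

For each clause $c$, any index $i$ attaining the perturbed inner minimum satisfies $100c_i\tilde y_i\le100\,U(\tilde y)+2E<0$. Move $w$ in the direction $\operatorname{sign}\tilde y$. Every perturbed inner minimum decreases at rate $100$, while the perturbation of $2\Delta$ increases at rate at most $2$. The slope is at least $98/\sqrt N$.

All these slopes exceed $\mu$, so (9) holds. Proposition 4.3 gives a $\sigma$-steep instance with $\|A\|\le1$ and with $1/\sigma$ polynomial in the size of the ITER instance. Halving its residual yields a point with $\phi\le18$, and hence a solution of ITER.

Finally, append $\lceil\sigma^{-1/\gamma}\rceil$ unused free coordinates to the polyhedron before applying Proposition 4.3. This changes none of $M$, $L$ and $\mu$, and it ensures $\sigma\ge n^{-\gamma}$. □

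## 5 An Active Set Algorithm

### 5.1 Convergence and complexity

The next method follows the test on one cell and finitely many rays from [7]. Its management of indices resembles Wolfe's nearest point method [24], and the counting of dropped indices is familiar from [14].

**Algorithm 1.** Given $x^0$, let $\mathcal J=\mathcal A(\pi_\Omega(x^0))$. For $k=1,2,\dots$, compute a solution $(z,\lambda)$ of (1), and put $x^k=z+G^T\lambda$ and $r=f_\Omega(x^k)$.

- If $\operatorname{supp}\lambda\ne\mathcal J$, replace $\mathcal J$ by $\operatorname{supp}\lambda$.
- Otherwise, if $\langle g_i,r\rangle\ge0$ for all $i\in\mathcal A(z)$, STOP.
- Otherwise, add to $\mathcal J$ an index $i\in\mathcal A(z)$ that minimizes $\langle g_i,r\rangle$.

**Remark.** Rational convex quadratic programs can be solved exactly in polynomial time [13], and we fix a deterministic solver. Since (1) depends only on the input and on $\mathcal J$, all iterates have polynomial size. No nondegeneracy assumption is needed.

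**Theorem 5.1**

1. *Algorithm 1 terminates at a Gauss–Newton point with residual at most $\rho(x^0)$. Computing such a point is in PLS.*
2. *Let $\epsilon>0$ and $\delta\in(0,1)$. At most $m+1+4(H/\epsilon)^2\ln(1/\delta)$ iterations precede the first iterate that is an $\epsilon$-Gauss–Newton point or has residual at most $\delta\rho(x^0)$.*
3. *If (AVI) is $\sigma$-steep, the algorithm finds an exact solution in time polynomial in the input length and $H/\sigma$.*

**Proof** The pair $(z,\lambda)$ remains feasible after either update, so the residual never increases. Suppose $i$ is added, and let $t=-\langle g_i,r\rangle>0$. Increasing $\lambda_i$ by $t$ is then feasible. By Proposition 2.3,

$$\rho(x^{k+1})^2\le\rho(x^k)^2-t^2\le\left(1-\frac{(\operatorname{sl}\rho(x^k))^2}{H^2}\right)\rho(x^k)^2. \tag{12}$$

Each update therefore decreases, lexicographically, the pair consisting of the optimal value of (1) and $|\mathcal J|$. So the algorithm stops, and by Proposition 2.3 it stops at a Gauss–Newton point.

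The optimal values are rationals of polynomial size, so the lexicographic order can be represented by an integer cost of polynomial size. Take as feasible solutions the sets $\mathcal J$ for which (1) has value at most $\rho(x^0)^2$, and take one iteration as the neighbor map. This is a PLS problem, which proves statement 1.

For statement 2, suppose that none of $x^1,\dots,x^k$ has either property. Let $p$ indices be added in the first $k-1$ iterations. By (12), $\delta^2<\exp(-p\epsilon^2/H^2)$. Every other iteration removes an index, so $k-1\le m+2p$. Together these give the bound.

A nonzero optimal value of (1) is at least $2^{-s}$, with $s$ polynomial in the input length. Statement 3 follows from statement 2 with $\epsilon=\sigma/2$ and a suitable $\delta$ of polynomial size. □

### 5.2 Examples and limitations

If $\Omega$ is an orthant or a box, then $H\le\sqrt n$. If $G$ is a totally unimodular matrix divided by $n$, then $H\le n^{5/2}$, because nonsingular submatrices of a totally unimodular matrix have inverses with entries in $\{0,\pm1\}$. Thus $\sigma$-steep linear complementarity problems, and $\sigma$-steep affine problems over network flow polyhedra, can be solved in time polynomial in the input length and $1/\sigma$. Monotonicity is not required.

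For every rational polyhedron, $\log H$ is bounded by a polynomial in the input length. Theorem 2.4 therefore shows that $H$ cannot be replaced by $\log H$ in statement 3 of Theorem 5.1, for any algorithm, unless all of PLS is solvable in polynomial time.

The instances of Section 4 have unbounded feasible sets and nonisolated solutions, and their steepness constant tends to zero with $n$. We make no hardness claim for bounded polyhedra, for a steepness constant independent of $n$, or for normal maps that are homeomorphisms.
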